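\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill\vrule height7pt width5pt depth0pt}
\newcommand{\wh}{\widehat}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\head}[1]{\par\medskip\noindent{\sc #1:}}

\begin{document}

\title{\sc An Asymptotically Optimal Two Sample Type-II Progressive Censoring Scheme for Estimating a Hazard Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several progressive censoring schemes are available for testing two samples together. We ask which scheme estimates the log hazard ratio best from a given number of failures, when the hazards are proportional and the continuous baseline distribution is unknown. The samples have sizes $m$ and $n$, at most $k\le\min\{m,n\}$ failures are observed, and units may be withdrawn at the start and at each failure by any adaptive rule. We obtain an explicit bound $I^*$ on the information in the partial likelihood, valid for every such scheme in finite samples. We then let $m$ and $n$ grow in proportion to $k$, with the hazard ratio in a given compact interval. We construct a scheme whose mean squared error is $(1+o(1))/I^*$ throughout the interval, and show that no scheme and estimator do better in the minimax sense. The second order term has two regimes. If the interval lies strictly between the limits of $k/(2m)$ and $2n/k$, then ignorance of the baseline costs order $\log k$ failures compared with the best experiment for exponential lifetimes, and $(1+o(1))\log k$ failures if the interval is short. If the interval extends beyond these limits, then the minimax shortfall of the reciprocal mean squared error from $I^*$ has exact order $k^{1/3}$.
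\end{abstract}

\section{\sc Introduction}

In many life tests the main expense is the number of units destroyed, since a unit withdrawn in working order can be used elsewhere. Type-II censoring fixes this number in advance. Progressive type-II censoring also lets the experimenter withdraw survivors at each failure, and the pattern of withdrawals then becomes a matter of design. For one sample this design problem has a large literature, surveyed by Balakrishnan and Cramer \cite{BC}. Hofmann et al.\ \cite{HCBK} treat it asymptotically, and Cramer and Iliopoulos \cite{CI} study withdrawals that depend on the data.

For two samples, of sizes $m$ and $n$, several schemes have been proposed. Balakrishnan and Rasouli \cite{BR} stop both samples at the $k$-th failure in the pooled sample. Rasouli and Balakrishnan \cite{RB} also withdraw, at each failure, a fixed number of units drawn at random from the pooled survivors. Mondal and Kundu \cite{MK} introduced a balanced scheme, in which the withdrawals depend on which sample has just failed, so that the two risk sets always shrink by the same number. They compared its mean squared errors with those of the earlier scheme by simulation, for exponential lifetimes, and asked for a treatment of other distributions. In \cite{MK2} they considered Weibull lifetimes and selected an optimal scheme within the balanced class.

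The balanced scheme shows that the experimenter can control the composition of the risk set. This leads to a wider question: among all ways of exercising that control, which one compares the two populations most precisely? We study it for proportional hazards with an unknown baseline. For a given pattern of censoring, the estimator of Cox \cite{Cox} is known to be semiparametrically efficient \cite{BHHW}, and its loss relative to parametric estimators was computed by Efron \cite{Efron} and Oakes \cite{Oakes}. We know of no earlier result that optimizes over all two sample withdrawal rules.

Let $\gamma$ be the hazard ratio, and let $k\le\min\{m,n\}$. We first find an explicit bound $I^*$ on the partial likelihood information of every scheme. It equals $k/4$, the best value for exponential lifetimes, exactly when $k/(2m)\le\gamma\le2n/k$. Outside this range the optimal plan has three parts: an initial withdrawal from the weaker sample, a period without withdrawals, and a period in which the ratio of the risk sets is held constant.

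The plan depends on $\gamma$, which has to be learned during the test, and a unit withdrawn by mistake cannot be put back. We find the cost of this learning when $m/k$ and $n/k$ have finite limits and $\gamma$ lies in a given compact interval. Under the best scheme and estimator of $\log\gamma$, the reciprocal of the mean squared error falls short of $I^*$, in the worst case, by an amount of order $\log k$ if the interval lies strictly inside the limiting range. The amount is of order $k^{1/3}$ if the interval extends outside it.

The proofs borrow several ideas. Steering a binary response towards probability $1/2$ with the current estimate follows Wu \cite{Wu}. The logarithmic cost of such steering is familiar from Lai and Robbins \cite{LR}, and Keskin and Zeevi \cite{KZ} derive logarithmic lower bounds by applying the van Trees inequality \cite{GL} at every step. Our information bound is a Lagrangian relaxation in the spirit of Whittle \cite{Whittle}. The elimination of the failure times uses a standard Ramsey argument \cite{MSM}; see Yu and Chow \cite{YC} for a related minimax reduction. Approaching an unknown level from one side also occurs in markdown pricing \cite{JLR}.

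Section 2 describes the model and Section 3 gives the information bound. Lower bounds for the mean squared error are in Section 4, and the schemes are constructed in Section 5. Section 6 contains the main theorem and two comparisons, and Section 7 lists open problems. The longer proofs are collected in the Appendix.

\section{\sc Model Description and Assumptions}

We have $m$ units from Pop-1 and $n$ units from Pop-2, with independent lifetimes. Pop-2 has an unknown continuous distribution function $F$ on $(0,\infty)$, and Pop-1 has survival function $(1-F)^\gamma$. The parameter of interest is $\psi=\log\gamma$. For exponential lifetimes with means $\theta_1$ and $\theta_2$ we have $\gamma=\theta_2/\theta_1$. Throughout, $2\le k\le\min\{m,n\}$.

A \emph{scheme} may withdraw any numbers of units from the two samples at time zero and immediately after each failure. These numbers are measurable functions of the past observations and of an independent random variable. The test ends at the $k$-th failure, when all survivors are withdrawn, or earlier if no unit is left. A \emph{procedure} is a scheme together with an estimator of $\psi$. Its mean squared error is $\MSE(\psi,F)$.

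Let $W_1<\cdots<W_K$ be the observed failure times, where $K\le k$. The \emph{label} $Z_i$ is $1$ if the $i$-th failure comes from Pop-1 and $0$ otherwise. Let $M_i$ and $N_i$ be the numbers at risk just before this failure, and put $S_i=-\log\{1-F(W_i)\}$, $S_0=0$. Given the past, $S_i-S_{i-1}$ is exponential with rate $\gamma M_i+N_i$, and independently of it $Z_i=1$ with probability
\[
p_i=\frac{\gamma M_i}{\gamma M_i+N_i}.
\]
For $i>K$ we put $p_i=Z_i=0$. A \emph{label scheme}, or \emph{label procedure}, is one that makes no use of the values $W_i$. Its performance does not depend on $F$. The schemes of \cite{BR,RB,MK} are label schemes.

The partial likelihood $\prod_{i\le j}p_i^{Z_i}(1-p_i)^{1-Z_i}$ has score and observed information
\[
U_j=\sum_{i\le j}(Z_i-p_i),\qquad J_j=\sum_{i\le j}p_i(1-p_i).
\]
They are evaluated at the true $\psi$ unless an argument is shown, and we write $U=U_k$, $J=J_k$. By the Hoeffding--Azuma inequality,
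\begin{equation}\label{azuma}
P(|U_j-U_i|>t)\le2\exp\{-2t^2/(j-i)\},\qquad 0\le i<j\le k.
\end{equation}
We suppose that $\psi$ lies in a given compact interval $\Psi$ of length $|\Psi|>0$. The Cox estimator $\wh\psi_j$ maximizes the partial likelihood of the first $j$ failures over $\Psi$. By concavity of the log likelihood,
\begin{equation}\label{basic}
|\wh\psi_j-\psi|\le|U_j|\big/\min J_j(\psi'),
\end{equation}
where the minimum is over $\psi'$ between $\psi$ and $\wh\psi_j$. The asymptotic results use the following assumption.

\head{Assumption A} $\Psi$ is fixed, $k\to\infty$, $m/k\to a$ and $n/k\to b$, where $a,b\in[1,\infty)$.

Under Assumption A all bounds are meant for large $k$, uniformly in $\psi\in\Psi$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ or $\psi$, and $\|\cdot\|_r$ is the $L^r$ norm.

\section{\sc The Optimal Plan and the Information Bound}

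\subsection{\sc The Optimal Plan}

Let $\gamma\ge1$. For $\gamma<1$ everything is defined by interchanging the populations. We measure time on the scale $s=-\log(1-F)$, on which the hazards are $\gamma$ and $1$. For $0<q<1$ and $T\ge0$ define $\rho(s)$ by
\[
\frac{\rho(s)}{1-\rho(s)}=\frac q{1-q}\,e^{(\gamma-1)(T-s)_+},\qquad s\ge0.
\]
If $\gamma\le2n/k$, take
\[
q=1/2,\qquad T=0,\qquad x_0=k/2,\qquad y_0=\gamma k/2.
\]
If $\gamma>2n/k$, take $y_0=n$ and $x_0=(n/\gamma)\rho(0)/\{1-\rho(0)\}$, and let $(q,T)$ solve
\begin{align}
\int_0^\infty\gamma e^{-\gamma s}\{1-\rho(s)\}^2\,ds&=q^2,\label{eq1}\\
x_0+n(1-e^{-T})+ne^{-T}/\gamma&=k.\label{eq2}
\end{align}

\head{Lemma 1} For $\gamma>2n/k$, equations \eqref{eq1} and \eqref{eq2} have a unique solution. It satisfies $T>0$ and $k/2<x_0<k$. The quantities $q$, $T$ and $x_0/k$ are analytic functions of $(\gamma,n/k)$ up to and including the boundary $\gamma=2n/k$, where they equal $1/2$, $0$ and $1/2$.

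\head{Proof} See the Appendix.\qed

The \emph{plan} is the pair of deterministic risk set sizes
\[
x(s)=x_0e^{-\gamma s},\qquad y(s)=y_0\exp\{-\min(s,T)-\gamma(s-T)_+\}.
\]
It keeps $x_0$ units of Pop-1 and runs all of them to failure. It keeps $y_0$ units of Pop-2, leaves them alone until time $T$, and afterwards withdraws $\gamma-1$ of them for each Pop-2 failure. With $\lambda=\gamma x+y$ we have $\rho=\gamma x/\lambda$ and $\int_0^\infty\lambda\,ds=k$. The information of the plan is
\begin{equation}\label{Istar}
I^*(\psi)=\int_0^\infty\rho(1-\rho)\lambda\,ds=kq^2+n\int_0^Te^{-s}\{\rho(s)^2-q^2\}\,ds.
\end{equation}
The second form follows from $\rho(1-\rho)\lambda=\gamma x(1-\rho)^2+y\rho^2$ and from \eqref{eq1}, which also holds when $\gamma\le2n/k$.

Lemma 1 shows that $k/2\le x_0\le m$ and $k/2\le y_0\le n$ for every $\psi$. Under Assumption A it also shows that $x_0/k$, $y_0/k$ and $T$ are Lipschitz in $\psi$ and that $I^*\asymp k$. Moreover $x(s)\asymp y(s)\asymp ke^{-\gamma s}$ for $\gamma\ge1$.

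\subsection{\sc The Information Bound}

For $\gamma\ge1$ put
\[
u(s)=\int_0^\infty\gamma e^{-\gamma t}\{1-\rho(s+t)\}^2dt-q^2,\qquad
v(s)=\int_0^\infty e^{-t}\rho(s+t)^2dt-q^2 .
\]
These will be the prices of withdrawing a unit of Pop-1 or of Pop-2 at time $s$. Since $\rho$ decreases to $q$, the function $u$ is nondecreasing with $u(0)=0$, and $v$ is nonincreasing with $v(s)=0$ for $s\ge T$. So both are nonnegative, and both vanish identically if $T=0$.

For any scheme let $M(s)$ and $N(s)$ be the numbers at risk just before time $s$. Put $\Lambda=\gamma M+N$ and $p=\gamma M/\Lambda$, with $0/0=0$. Let $D_1,D_2$ count the failures in the two samples. Let $V_1,V_2$ count the withdrawals, including those at the start and at the end. The processes $\mu_1=D_1-\int\gamma M\,ds$ and $\mu_2=D_2-\int N\,ds$ are martingales. Integrals without limits below are over $[0,\infty)$.

\head{Lemma 2} For $\gamma\ge1$ and every scheme, $J=I^*-\cL+X$, where
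\begin{align*}
\cL&=\int(p-\rho)^2\Lambda\,ds+\int u\,dV_1+\int v\,dV_2+q^2(k-K),\\
X&=\int\{p(1-p)-q^2-u\}\,d\mu_1+\int\{p(1-p)-q^2-v\}\,d\mu_2 .
\end{align*}

\head{Proof} See the Appendix.\qed

\head{Theorem 1} For $k\le\min\{m,n\}$, every scheme satisfies $EJ\le I^*(\psi)$ for all $\psi$ and $F$. We have $I^*=k/4$ if $k/(2m)\le\gamma\le2n/k$, and $I^*<k/4$ otherwise.

\head{Proof} By symmetry let $\gamma\ge1$. In Lemma 2, $\cL\ge0$ and $EX=0$. The second assertion follows from the first form of \eqref{Istar}, since $\rho\equiv1/2$ if and only if $T=0$.\qed

\section{\sc Lower Bounds for the Mean Squared Error}

We measure a procedure by its \emph{deficit}
\[
\sup_{\psi\in\Psi,\,F}\left\{I^*(\psi)-\frac1{\MSE(\psi,F)}\right\},
\]
and let $\cD_k$ be the infimum of the deficit over all procedures. Projection onto $\Psi$ cannot increase the error, so we only consider estimators with values in $\Psi$. The next lemma shows that the failure times are of no help against the least favourable baseline.

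\head{Lemma 3} For every procedure and every $\epsilon>0$ there are a continuous $F$ and a label procedure whose mean squared error is at most $\MSE(\psi,F)+\epsilon$ for all $\psi\in\Psi$.

\head{Proof} See the Appendix.\qed

\head{Theorem 2} Let $\kappa=16\pi^2/|\Psi|^2$. However large $m$ and $n$ are, every procedure satisfies
\[
\sup_{\psi\in\Psi,\,F}\MSE(\psi,F)\ \ge\ 4\Big/\Big(k+\kappa-\sum_{i=1}^k\frac1{\kappa+i+1}\Big).
\]

\head{Proof} See the Appendix.\qed

A larger loss occurs when $T>0$. The number $x_0$ depends on $\gamma$, and the plan needs it at time zero. Roughly, postponing the last adjustment of Pop-1 until the $j$-th failure costs $\sqrt j$ units of information, while the error that remains costs $k/j$. The sum is smallest when $j$ is of order $k^{2/3}$. The next lemma confirms that no procedure avoids this loss.

\head{Lemma 4} Under Assumption A, if $\Psi$ is not contained in $[-\log(2a),\log(2b)]$, then $\cD_k\ge ck^{1/3}$.

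\head{Proof} See the Appendix.\qed

\section{\sc Construction of the Censoring Schemes}

We give two label schemes. Both are used with the Cox estimator $\wh\psi_k$, whose error is controlled by the following lemma. Let $B=\sum_{i\le k}p_i(1-p_i)(1-2p_i)$.

\head{Lemma 5} Under Assumption A, if a label scheme satisfies $\|J-I^*\|_4=O(k^{1/2})$, then
\[
E(\wh\psi_k-\psi)^2\le\frac{EJ}{I^{*2}}+\frac{2E\{U^2(I^*-J)\}}{I^{*3}}+O\big(k^{-2}+k^{-5/2}\|B-EB\|_2\big).
\]

\head{Proof} See the Appendix.\qed

\subsection{\sc A Scheme for Any Compact Range}

The first scheme approaches $(x_0,y_0)$ from above during a pilot phase. It then runs the two samples as separate progressively censored samples.

\head{Algorithm 1}
\begin{itemize}
\item Step 1: Put all units on test. Let $L$ be the largest power of two not exceeding $k^{2/3}$. After failure $j=1,2,4,\ldots,L$, form
\[
\Psi_j=\{\psi'\in\Psi:|\psi'-\wh\psi_j|\le\delta_j\},\qquad\delta_j=L^{1/4}j^{-3/4}.
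\]
Withdraw the Pop-1 units in excess of $\lceil\max_{\Psi_j}x_0\rceil+L$, and the Pop-2 units in excess of $\lceil\max_{\Psi_j}y_0\rceil+L$.
\item Step 2: Let $\wh\gamma=\exp\wh\psi_L$. If $\wh\gamma<1$, interchange the populations in what follows. Let $M'$ and $N'$ be the numbers of units left. Give the samples the quotas $Q_1=\min\{M',k-L\}$ and $Q_2=k-L-Q_1$.
\item Step 3: Keep $Q_1$ units of Pop-1 until all have failed. When $j$ of the $Q_2$ failures of Pop-2 remain to be observed, keep on test $j+\min\{N'-Q_2,\lceil(\wh\gamma-1)j\rceil\}$ units of Pop-2.
\end{itemize}

For large $k$ both risk sets have at least $k/2$ units throughout Step 1. Hence $Q_2\le N'$, Step 3 can be carried out, and exactly $k$ failures are observed.

\head{Lemma 6} Under Assumption A, Algorithm 1 has deficit at most $Ck^{1/3}$.

\head{Proof} See the Appendix.\qed

\subsection{\sc A Scheme for Moderate Hazard Ratios}

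When there are spare units we can equalize the total hazards of the two samples and correct our mistakes later. Suppose that $M$ and $N$ units are on test, and let $\gamma'=e^{\psi'}$ and $H=\min\{\gamma'M,N\}$. To \emph{balance at} $\psi'$ is to reduce the samples to $\lceil H/\gamma'\rceil$ and $\lceil H\rceil$ units. We call $\Psi$ \emph{short} if $|\Psi|<\log(2\min\{a,b\})$. Every interval of length less than $\log2$ is short.

\head{Algorithm 2}
\begin{itemize}
\item Step 1: Fix $\alpha\in(0,1]$ and $C_0>0$. Put $j_0=\lceil C_0\log k\rceil$, $j_{l+1}=\lceil(1+\alpha)j_l\rceil$ and $h=\lceil k^{1/3}\rceil$. Put all units on test.
\item Step 2: If $\Psi$ is short, balance at $\wh\psi_j$ after failure $j=\lceil\sqrt{j_0}\,\rceil$. Make no other withdrawal before failure $j_0$.
\item Step 3: After failure $j_l$, $l\ge0$, take $\wh\psi_{j_l}$ as the working value and balance at it. From failure $j_0$ onwards, also balance at the working value after every $h$-th failure.
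\end{itemize}

\head{Lemma 7} Under Assumption A, let $\Psi\subset(-\log(2a),\log(2b))$, and let $C_0$ be large enough in terms of $\alpha,\Psi,a,b$. Then Algorithm 2 has deficit at most $C\log k$. If $\Psi$ is short, its deficit is at most $\frac14(1+\alpha+o(1))\log k$.

\head{Proof} See the Appendix.\qed

\section{\sc Main Result and Comparisons}

\subsection{\sc Main Result}

\head{Theorem 3} Let $k\le\min\{m,n\}$ and let Assumption A hold.
\begin{itemize}
\item[(i)] We have $\frac14\log k-C\le\cD_k\le Ck^{1/3}$. In particular the infimum over all procedures of $\sup_{\psi\in\Psi,F}I^*(\psi)\MSE(\psi,F)$ tends to $1$, and Algorithm 1 attains this limit.
\item[(ii)] If $\Psi\subset(-\log(2a),\log(2b))$, then $\cD_k\asymp\log k$. If $\Psi$ is also short, then
\[
\inf\ \sup_{\psi\in\Psi,\,F}\MSE(\psi,F)=\frac4{k-(1+o(1))\log k}.
\]
\item[(iii)] If $\Psi$ is not contained in $[-\log(2a),\log(2b)]$, then $\cD_k\asymp k^{1/3}$.
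\end{itemize}

\head{Proof} Lemma 6 gives the upper bound in (i), and with Lemma 4 it gives (iii). In case (ii), $I^*=k/4$ on $\Psi$ for large $k$, so the minimax mean squared error is $4/(k-4\cD_k)$. Theorem 2 gives $\cD_k\ge\frac14\log k-C$. Lemma 7, with $\alpha$ arbitrarily small, completes (ii). Finally, $\cD_k$ increases with $\Psi$, and every $\Psi$ has a subinterval covered by (ii) or (iii). This gives the lower bound in (i).\qed

\subsection{\sc Comparisons}

Suppose first that both lifetimes are known to be exponential. Stop the two samples at their $\lfloor k/2\rfloor$-th and $\lceil k/2\rceil$-th failures. The total times on test are independent gamma variables, so the logarithm of their ratio, suitably centred, estimates $\psi$ with variance $4/k+O(k^{-2})$. Conversely, in the submodel with hazards $e^{\psi/2}$ and $e^{-\psi/2}$ every scheme has Fisher information $EK/4\le k/4$. By the van Trees inequality the minimax mean squared error is therefore $4/(k+O(1))$. Thus, for a short interval in case (ii), dropping the exponential assumption altogether costs only $(1+o(1))\log k$ failures. For $\gamma>2b$ or $\gamma<1/(2a)$ it costs a positive fraction of the information.

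Next consider the balanced scheme of \cite{MK} with $m=n$. Whatever numbers it withdraws, $p_i=\gamma/(1+\gamma)$, and so $J=k\gamma/(1+\gamma)^2$. It attains the bound of Theorem 1 at $\gamma=1$. For $1\le\gamma\le2n/k$ its efficiency is
\[
J/I^*=4\gamma/(1+\gamma)^2,
\]
which is $8/9$ at $\gamma=2$, $3/4$ at $\gamma=3$ and $40/121$ at $\gamma=10$. In this range, full asymptotic efficiency is obtained by balancing the total hazards of the samples instead of their sizes.

\section{\sc Conclusion}

For proportional hazards with an unknown baseline, and with $m,n\ge k$ growing in proportion to $k$, we have found the asymptotic minimax mean squared error for the log hazard ratio over a compact range, together with a scheme that attains it. The second order loss is of order $\log k$ when there are spare units and of order $k^{1/3}$ when the more reliable sample is in short supply.

Several questions remain. We have not found the constant in the $k^{1/3}$ term, nor the constant in the logarithmic term for intervals that are not short. When $\Psi$ lies in $[-\log(2a),\log(2b)]$ and contains one of its endpoints, we only have the bounds in Theorem 3(i). The algorithms are designed for large $k$, and we have not studied them in small samples. It would also be useful to treat $k>\min\{m,n\}$, more than two populations, and a cost for the duration of the test, which is ignored here.

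\section*{\sc Appendix}

\head{Proof of Lemma 1} Put $z=\log\{q/(1-q)\}$. The left side of \eqref{eq1} minus the right side is
\[
G=\int_0^T\gamma e^{-\gamma s}\{1+e^{z+(\gamma-1)(T-s)}\}^{-2}ds+e^{-\gamma T}(1-q)^2-q^2,
\]
which is analytic in $(z,T,\gamma)$. We have $\partial_TG=-(\gamma-1)A_1$ and $\partial_zG=-A_1-A_2$, where
\[
A_1=\int_0^T2\gamma e^{-\gamma s}\rho(1-\rho)^2ds\ge0,\qquad A_2=2q(1-q)\{e^{-\gamma T}(1-q)+q\}>0 .
\]
As $z$ runs over the real line, $G$ decreases from $1$ to $-1$. So for each $T\ge0$ there is a unique root $z(T)$, and $z(0)=0$. Since $\gamma\ge2n/k\ge2$, the function $z_0(T)=z(T)+(\gamma-1)T$ has derivative $(\gamma-1)A_2/(A_1+A_2)>0$.

Now $x_0=ne^{z_0}/\gamma$. Hence the left side of \eqref{eq2} has a positive derivative for all $T\ge0$, and it equals $2n/\gamma$ at $T=0$. It is unbounded. Indeed, if $z_0$ were bounded, then $q\to0$ as $T\to\infty$ while $\rho(0)$ stays away from $1$, whereas \eqref{eq1} gives $q\ge1-\rho(0)$. This proves existence and uniqueness. Analyticity follows from the implicit function theorem.

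By \eqref{eq2}, $x_0<k$. Finally, multiply the identity
\[
\rho\{(1-\rho)^2-q^2\}+q(2\rho-1)=(\rho-q)\{(1-\rho)^2+q\rho\}
\]
by $\lambda$ and integrate. The first term contributes zero by \eqref{eq1}, and the second contributes $q(2x_0-k)$. The right side has a positive integral when $T>0$. Thus $x_0>k/2$.\qed

\head{Proof of Lemma 2} We have $u'=\gamma\{u+q^2-(1-\rho)^2\}$ and $v'=v+q^2-\rho^2$. Every unit eventually fails or is withdrawn, and $u(0)=0$. Integration by parts therefore gives
\begin{align*}
\int\gamma M\{(1-\rho)^2-q^2\}\,ds&=-\int u\,d\mu_1-\int u\,dV_1,\\
\int N(\rho^2-q^2)\,ds&=nv(0)-\int v\,d\mu_2-\int v\,dV_2 .
\end{align*}
Also
\begin{gather*}
p(1-p)\Lambda=\gamma M(1-\rho)^2+N\rho^2-(p-\rho)^2\Lambda,\\
J-q^2K=\int\{p(1-p)-q^2\}\,(\Lambda\,ds+d\mu_1+d\mu_2).
\end{gather*}
Combine these four identities and use $I^*=kq^2+nv(0)$.\qed

\head{Proof of Lemma 3} A history $\omega$ is a possible value of the sequence $(M_i,N_i,Z_i)_{i\le K}$. There are finitely many histories. For $w=(w_1<\cdots<w_k)$, present the procedure with the failure times $w_i$ and the labels of $\omega$. For $r=0,1,2$, let $\chi_{\omega,r}(w)$ be the expectation, over the randomization, of $\wh\psi^{\,r}$ times the indicator that the procedure makes exactly the withdrawals of $\omega$. If $\ell_\omega(\psi)$ is the partial likelihood of $\omega$, then
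\begin{equation}\label{risk}
\MSE(\psi,F)=\sum_\omega\ell_\omega(\psi)\,E_\omega\{\chi_{\omega,2}(W)-2\psi\chi_{\omega,1}(W)+\psi^2\chi_{\omega,0}(W)\}.
\end{equation}
Under $E_\omega$ the increments of $-\log\{1-F(W_i)\}$ are independent exponentials with rates $\gamma M_i+N_i$, and with rate $1$ for the unused times $i>K$.

If we replace $W$ in \eqref{risk} by a fixed vector $w^0$, we obtain the mean squared error of a label procedure, namely the one that pretends that the failure times are $w^0$. So it suffices to find an $F$ under which the bounded vector $\chi(W)$ is nearly equal to one value $\chi(w^0)$ with probability near one, uniformly in $\omega$ and $\psi$.

Divide the range of $\chi$ into finitely many small cells, and colour $w$ by the cell containing $\chi(w)$. For almost every finite set of points in $(0,1)$, each increasing $k$-tuple from the set is a Lebesgue density point of its colour class. By Ramsey's theorem, for any $\nu$ a large enough such set contains $\nu$ points all of whose $k$-tuples have the same colour. Let $F$ be uniform on the union of the intervals of length $\delta$ centred at these points. As $\delta\to0$, an ordered sample of size $k$ from $F$ has this colour with probability at least $1-k^2/\nu-o(1)$.

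Under $E_\omega$, the vector $(F(W_1),\ldots,F(W_k))$ has a density that does not depend on $F$ and is continuous in $\psi$ as an element of $L^1$. These densities are therefore uniformly integrable. Taking $\nu$ large and then $\delta$ small makes the probability of any other colour uniformly small.\qed

\head{Proof of Theorem 2} By Lemma 3 it suffices to consider label procedures. Let $\psi_c$ be the centre of $\Psi$, and let $g(\psi)=(2/|\Psi|)\cos^2\{\pi(\psi-\psi_c)/|\Psi|\}$ on $\Psi$. Then $\int g'^2/g=\kappa/4$. Write $\bar E$ for expectation when $\psi$ has density $g$, and put $\tilde U_j=U_j+g'/g$. We have
\[
\bar E\tilde U_j^2=\kappa/4+\bar EJ_j\le(\kappa+j)/4 .
\]
Let $\phi$ be a bounded function of $\psi$, the randomization and $Z_1,\ldots,Z_j$, with a bounded derivative in $\psi$. Since $g$ vanishes at the ends of $\Psi$, integration by parts gives
\begin{equation}\label{parts}
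\bar E(\phi\,\tilde U_j)=-\bar E(\partial\phi/\partial\psi).
\end{equation}

Take $\phi=p_i-\frac12$ and $j=i-1$, and put $d_i=\bar E\phi^2$. Here $\partial\phi/\partial\psi=p_i(1-p_i)=\frac14-\phi^2$. The Cauchy--Schwarz inequality gives $(\frac14-d_i)^2\le d_i(\kappa+i-1)/4$, and hence $4d_i\ge1/(\kappa+i+1)$.

Now take $\phi=\wh\psi-\psi$ and $j=k$. Since $\bar EJ=k/4-\sum d_i$, we get
\[
1\le\bar E(\wh\psi-\psi)^2\,\Big(\kappa+k-4\sum_{i=1}^kd_i\Big)\Big/4,
\]
which proves the theorem.\qed

\head{Proof of Lemma 4} By symmetry suppose that $\Psi$ contains points above $\log(2b)$. When $n/k=b$, Lemma 1 shows that $x_0/k$ is analytic and not constant on $\gamma\ge2b$. So there is a compact interval $\Psi_0$ of positive length, interior to $\Psi$ and above $\log(2b)$, on which $|\partial x_0/\partial\psi|\ge ck$ for large $k$. Put $s_1=k^{-1/3}$. On $\Psi_0$ we have $T\ge c$ and $v(T/2)\ge c$. We also have $u(s_1)\ge cs_1$, because $u'(0)=\gamma[q^2-\{1-\rho(0)\}^2]>0$ by \eqref{eq1}.

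Consider any label scheme. We first show that a small value of $\cL$ forces $M(s_1)$ to be close to $x(s_1)$. Let $\tilde M(s)$ be the number of Pop-1 units at risk at $s_1$ whose lifetimes are at least $s$, whether or not they are later withdrawn. Let $\tilde N(s)$ be the number of all $n$ Pop-2 lifetimes that are at least $s$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-o(1)$,
\[
\sup_{s\ge s_1}\big\{|\tilde M(s)-M(s_1)e^{-\gamma(s-s_1)}|+|\tilde N(s)-ne^{-s}|\big\}\le k^{3/5}.
\]
Suppose that this holds and that $\cL\le\eta^2k^{1/3}$, where $\eta\in(0,1)$ is fixed. Then at most $\cL/u(s_1)\le C\eta^2k^{2/3}$ units of Pop-1 are withdrawn from time $s_1$ on. At most $\cL/v(T/2)\le Ck^{1/3}$ units of Pop-2 are withdrawn before $T/2$. Put $\zeta=M(s_1)-x(s_1)$. On $[s_1,T/2]$ we therefore have
\[
M-x=\zeta e^{-\gamma(s-s_1)}+O(\eta k^{2/3}),\qquad N-y=O(\eta k^{2/3}).
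\]
Since $\Lambda\le Ck$, we also have $\int\{(p-\rho)\Lambda\}^2ds\le Ck\cL\le C\eta^2k^{4/3}$. The identity
\begin{equation}\label{diff}
(p-\rho)\Lambda=\gamma(1-\rho)(M-x)-\rho(N-y)
\end{equation}
now gives $|\zeta|\le C\eta k^{2/3}$, with $C$ independent of $\eta$. Let $H_\psi$ be the event that this last inequality holds. By Markov's inequality,
\begin{equation}\label{markov}
P_\psi(H_\psi^c)\le E_\psi\cL/(\eta^2k^{1/3})+o(1).
\end{equation}

Let $\psi$ and $\psi'=\psi+s_1$ lie in $\Psi_0$. Their values of $x(s_1)$ differ by at least $ck^{2/3}$, so $H_\psi$ and $H_{\psi'}$ are disjoint if $\eta$ is small. Both events are determined by the randomization and the lifetimes censored at $s_1$. For these data the Kullback--Leibler divergence between the two parameter values is $\mathrm{KL}\le Cms_1(\psi'-\psi)^2\le C$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives
\[
P_\psi(H_\psi^c)+P_{\psi'}(H_{\psi'}^c)\ge\tfrac12e^{-\mathrm{KL}}\ge c .
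\]
By \eqref{markov}, $E_\psi\cL+E_{\psi'}\cL\ge ck^{1/3}$, each $\cL$ being computed at its own parameter. With $g$ as in the preceding proof, it follows that every label scheme satisfies
\begin{equation}\label{avg}
\int g\,E_\psi\cL\,d\psi\ge ck^{1/3}.
\end{equation}

Now suppose that some procedure has deficit at most $r-1$, where $1\le r\le k^{1/3}$. By Lemma 3 some label procedure has mean squared error at most $1/(I^*-r)$ on $\Psi$. Use \eqref{parts} with $\phi=\wh\psi-\psi$, and apply the Cauchy--Schwarz inequality for each fixed $\psi$. This gives
\[
1\le\int g\,\Big\{\frac{E_\psi J+(g'/g)^2}{I^*-r}\Big\}^{1/2}d\psi .
\]
Since $\sqrt t\le(1+t)/2$ and $E_\psi J=I^*-E_\psi\cL$, we obtain
\[
\int g\,\frac{E_\psi\cL}{I^*-r}\,d\psi\le\int g\,\frac{r+(g'/g)^2}{I^*-r}\,d\psi .
\]
As $I^*-r\asymp k$, \eqref{avg} yields $r\ge ck^{1/3}$.\qed

\head{Proof of Lemma 5} By \eqref{azuma}, $\|U\|_r=O(k^{1/2})$ for every $r$. Outside an event of probability $O(k^{-2})$ we have $J\ge I^*/2$ and $|U|\le k^{2/3}$. The first three derivatives of the score are bounded by $k$. Hence, outside that event, the score has a zero $\psi+\Delta$ with $|\Delta|\le C|U|/k$, and $|\wh\psi_k-\psi|\le|\Delta|$.

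Taylor's formula gives $U=J\Delta+\frac12B\Delta^2+O(k|\Delta|^3)$, so $\Delta^2=U^2/J^2-BU^3/J^4+O(U^4/k^4)$. Expanding about $I^*$ and $EB$,
\[
\Delta^2=\frac{U^2}{I^{*2}}+\frac{2U^2(I^*-J)}{I^{*3}}-\frac{U^3EB}{I^{*4}}+O\Big(\frac{U^4+U^2(J-I^*)^2+|U|^3|B-EB|}{k^4}\Big).
\]
The terms on the right and $(\wh\psi_k-\psi)^2$ are always bounded, so the exceptional event contributes $O(k^{-2})$. The martingale property gives
\[
EU^2=EJ,\qquad EU^3=EB+3E\{U(J-I^*)\}=O(k).
\]
Take expectations and apply the Cauchy--Schwarz inequality to the remainder.\qed

\head{Proof of Lemma 6} By symmetry let $\gamma\ge1$; the argument allows either choice in Step 2 when $\wh\gamma=1$. Put $\cE=\int(|M-x|+|N-y|)\,ds$. In parts (a) to (d) we prove that
\begin{equation}\label{goal}
\|\cL\|_4=O(k^{1/3}),\qquad\|\cE\|_2=O(k^{2/3}).
\end{equation}

(a) \emph{The pilot phase.} In Step 1 both risk sets lie between $k/2$ and $Ck$. Hence $\|kS_j\|_r\le Cj$, and \eqref{azuma} and \eqref{basic} give $\|\wh\psi_j-\psi\|_r\le Cj^{-1/2}$, for each fixed $r$. With $j$ ranging over $1,2,4,\ldots,L$, put
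\[
\varepsilon=L^{-1/2}+\max_j(|\wh\psi_j-\psi|-\delta_j)_+,\qquad\eta_j=|\wh\psi_j-\psi|+\delta_j+\varepsilon .
\]
Since $(t-\delta)_+\le t^4/\delta^3$ for $t\ge0$,
\begin{equation}\label{eps}
\|\varepsilon\|_r\le L^{-1/2}+C\sum_jj^{1/4}L^{-3/4}\le Ck^{-1/3},\qquad\|\eta_j\|_r\le C\delta_j .
\end{equation}
Note that $\varepsilon\ge k^{-1/3}$, $L\le k\varepsilon$ and $|\wh\psi_L-\psi|\le\varepsilon$. Every $\Psi_j$ contains a point within $\varepsilon$ of $\psi$. So from the withdrawal at failure $j$ to the end of Step 1,
\begin{equation}\label{pilot}
-Ck\varepsilon\le M-x_0\le Ck\eta_j,\qquad-Ck\varepsilon\le N-y_0\le Ck\eta_j .
\end{equation}
In particular $M'-x_0$ and $N'-y_0$ are $O(k\varepsilon)$.

(b) \emph{The rule in Step 3.} Consider either sample. Let $\beta$ be the hazard of one of its units, $Q$ its quota, and $f(j)\ge j$ its number of units on test when $j$ failures remain. Let $w(s)$ be the number of its failures that the plan leaves after time $s$. The plan has $f^*(w(s))$ units on test, where
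\[
\begin{array}{llll}
\text{Pop-1:}&\beta=\gamma,&w=x,&f^*(t)=t,\\[2pt]
\text{Pop-2:}&\beta=1,&w(s)=\int_s^\infty y,&f^*(t)=t+\min\{d,(\gamma-1)t\},
\end{array}
\]
and for Pop-2, $d=y_0-w(0)=(\gamma-1)w(T)$. In both cases $w'=-\beta f^*(w)$ and $w(s)\asymp ke^{-\gamma s}$. We claim that
\begin{equation}\label{rule}
|Q-w(0)|\le Ck\varepsilon,\qquad|f(j)-f^*(j)|\le C(j\varepsilon+1).
\end{equation}

Suppose that the populations are not interchanged in Step 2. The first bound follows from \eqref{pilot}, and the second is trivial for Pop-1. For Pop-2 put $d'=N'-Q_2=d+O(k\varepsilon)$. Then
\[
|\min\{d',(\gamma-1)j\}-\min\{d,(\gamma-1)j\}|\le j\,|d'-d|/w(T)\le Cj\varepsilon .
\]
Replacing $\gamma$ by $\wh\gamma$ and rounding adds $O(j\varepsilon+1)$. If the populations are interchanged, then $|\psi|\le\varepsilon$ and $|\wh\psi_L|\le\varepsilon$. In that case $Q$ and $w(0)$ are $k/2+O(k\varepsilon)$, while $f(j)$ and $f^*(j)$ are $j+O(j\varepsilon+1)$. This proves \eqref{rule}.

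(c) \emph{The path in Step 3.} The remaining quota of the sample reaches $j$ at time
\[
t_j=S_L+\sum_{l=j+1}^Q\frac{\xi_l}{\beta f(l)},
\]
where, given the pilot phase, the $\xi_l$ are independent standard exponentials. Let $\mathcal G$ be the event that $\varepsilon\le k^{-1/4}$, that $S_L\le4L/k$, and that for both samples and all $1\le j\le Q$,
\[
\Big|\sum_{l=j+1}^Q\frac{\xi_l-1}{f(l)}\Big|\le j^{-1/2}\log^2k,\qquad\sum_{l=1}^j\xi_l\le2j+\log^2k .
\]
By \eqref{eps} and Bernstein's inequality, $P(\mathcal G^c)=O(k^{-r})$ for every $r$. Both $\cL$ and $\cE$ are at most $C(k+\int\Lambda\,ds)$, whose $L^r$ norms are $O(k)$. So $\mathcal G^c$ is negligible in \eqref{goal}, and we work on $\mathcal G$.

Put $\theta(t)=\int_t^{w(0)}dz/\{\beta f^*(z)\}$. Then $\theta(w(s))=s$ and $|\theta(t)-\theta(t')|\asymp|\log(t/t')|$. By \eqref{rule},
\[
|t_j-\theta(j)|\le C\{\varepsilon\log(ek/j)+j^{-1/2}\log^2k\},\qquad1\le j\le Q.
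\]
The right side is $o(1)$ for $j\ge k^{1/4}$. Let $s_*=(2\log k)/(3\gamma)$, so that $w(s_*)\asymp k^{1/3}$. Then $t_{\lceil k^{1/4}\rceil}>s_*$. For $S_L\le s\le s_*$ the remaining quota $j$ thus exceeds $\lceil k^{1/4}\rceil$ and satisfies $t_j\le s\le t_{j-1}$. It follows first that $j/w(s)\to1$. Substituting this in the last display and using \eqref{rule}, we obtain for $S_L<s\le s_*$
\begin{equation}\label{path}
\Big|\frac j{w(s)}-1\Big|+\Big|\frac{M(s)}{x(s)}-1\Big|+\Big|\frac{N(s)}{y(s)}-1\Big|\le C\Big\{(1+s)\varepsilon+\frac{\log^2k}{(ke^{-\gamma s})^{1/2}}\Big\}.
\end{equation}
The same bound holds for $|p-\rho|$, and $\Lambda\le Cke^{-\gamma s}$ in this range. At time $s_*$ only $O(k^{1/3})$ failures remain, so $\int_{s_*}^\infty\Lambda\,ds\le Ck^{1/3}$ by the definition of $\mathcal G$. Integrating, and using $kS_L\le4k\varepsilon$, we get
\begin{equation}\label{after}
\int_{S_L}^\infty(p-\rho)^2\Lambda\,ds\le C(k\varepsilon^2+\log^5k+k^{1/3})\le Ck\varepsilon^2,\qquad\cE\le Ck\varepsilon .
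\end{equation}

(d) \emph{The other terms of $\cL$.} We have $K=k$. By \eqref{pilot}, $|p-\rho|\le C\eta_j$ between failures $j$ and $2j$ of the pilot phase, and at most $Ck\eta_j$ units are withdrawn at failure $2j$. If $T=0$ then $u=v=0$. If $T>0$ then $\gamma>2$ and $x_0\le(1-c)k$, so on $\mathcal G$ we have $\wh\gamma>1$ and $Q_1=M'$, and no Pop-1 unit is withdrawn after Step 1. Since $u(s)\le Cs$ and $|p-\rho|\le1$,
\[
\int_0^{S_L}(p-\rho)^2\Lambda\,ds+\int u\,dV_1\le CkS_1+C\sum_{j<L}\eta_j\,kS_{2j},
\]
where the sum is over powers of two. The $L^4$ norm of the right side is at most $C\sum_jj\delta_j\le CL^{1/2}\le Ck^{1/3}$.

It remains to bound $\int v\,dV_2$ when $T>0$. Let $\tau$ be the time of the first withdrawal from Pop-2. We show that $\tau\ge T-C\varepsilon$. If this withdrawal occurs in Step 1, then $y_0<n$ at a point within $\varepsilon$ of $\psi$. Hence $\psi-\log(2n/k)\le\varepsilon$, and so $T\le C\varepsilon$. If it occurs in Step 3 with remaining quota $j$, then $(\wh\gamma-1)j<d'$, and so $j\le w(T)+Ck\varepsilon$. When $\tau<T$, \eqref{path} then gives $w(\tau)-w(T)\le Ck\varepsilon$, and again $T-\tau\le C\varepsilon$.

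Since $v(s)\le C(T-s)_+^2$, we obtain $\int v\,dV_2\le nv(\tau)\le Ck\varepsilon^2$. Together with \eqref{eps} and \eqref{after}, this proves \eqref{goal}.

(e) \emph{The mean squared error.} Both $X$ and $U=\int(1-p)\,d\mu_1-\int p\,d\mu_2$ are terminal values of purely discontinuous martingales with at most $k$ bounded jumps. So $\|X\|_r=O(k^{1/2})$ by the Burkholder--Davis--Gundy inequality, and Lemma 5 applies. Integration by parts gives
\[
E(U^2X)=E\big(X\langle U\rangle\big)+2E\big(U\langle U,X\rangle\big)+O(k).
\]
Here the $O(k)$ term collects the third order products of jumps, and
\[
\langle U\rangle=\int p(1-p)\Lambda\,ds,\qquad\langle U,X\rangle=\int(v-u)\,p(1-p)\Lambda\,ds .
\]
By \eqref{diff}, each of these integrals is within $C\cE$ of the constant obtained on replacing $(p,\Lambda)$ by $(\rho,\lambda)$. Since $EX=EU=0$, \eqref{goal} gives $E(U^2X)=O(k^{7/6})$.

Likewise, $B$ differs from $\int p(1-p)(1-2p)\Lambda\,ds$ by a martingale term of $L^2$ norm $O(k^{1/2})$, so $\|B-EB\|_2=O(k^{2/3})$. Finally $E(U^2\cL)=O(k^{4/3})$ and $EJ\le I^*$. Lemmas 2 and 5 now give $E(\wh\psi_k-\psi)^2\le1/I^*+Ck^{-5/3}$. So the deficit is at most $Ck^{1/3}$.\qed

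\head{Proof of Lemma 7} Put $e_i=p_i-\frac12$ and $\Sigma=\sum_{i\le k}e_i^2$. Here $I^*=k/4$ and $I^*-J=\Sigma$.

(a) \emph{The units do not run out.} Define the capacity of a pair $(M,N)$ at $\psi'$ by
\[
A(\psi')=\min\{\gamma'M,N\}/\max\{\gamma',1\}.
\]
It is at most $\min\{M,N\}$, and $\log A$ is $1$-Lipschitz in $\psi'$. Balancing at $\psi'$ does not change $A(\psi')$. If $d_1$ and $d_2$ units of the two samples fail, the capacity falls by at most $\max\{d_1,d_2\}$.

There is an $\eta>0$ such that $A(\psi)\ge(\frac12+3\eta)k$ until the balancing at failure $j_0$. If $\Psi$ is not short, this follows from $\Psi\subset(-\log(2a),\log(2b))$. If $\Psi$ is short and Step 2 balances at $\psi'$, then for $\gamma\ge1$
\[
A(\psi)\ge\min\{m,\ n/\gamma',\ \gamma'm/\gamma,\ n/\gamma\}-o(k).
\]
Each of the four terms exceeds $k/2$ by a fixed multiple of $k$, the third because $\Psi$ is short. The case $\gamma<1$ is symmetric.

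Let $\mathcal G$ be the event that $|U_j-U_i|\le2\{(j-i)\log k\}^{1/2}$ for all $0\le i<j\le k$. By \eqref{azuma}, $P(\mathcal G^c)=O(k^{-6})$. We show by induction over the failures that on $\mathcal G$ both risk sets stay at least $\eta k$. As long as they do, \eqref{basic} and the balancing rule give
\begin{equation}\label{track}
|\wh\psi_j-\psi|\le C|U_j|/j,\qquad|e_i|\le\tfrac14|\wh\psi_{j_l}-\psi|+Ch/k\quad(j_l<i\le j_{l+1}),
\end{equation}
with $C$ independent of $C_0$.

Follow the capacity at the working value, starting from its value at $\psi$. The changes of argument add up to at most $C\sum_l(\log k/j_l)^{1/2}\le C/(\alpha\sqrt{C_0})$. For large $C_0$ they therefore lower the capacity by at most $\eta k$ in total. There are $O(k/h)$ stretches between successive balancings, each with at most $h$ failures. In each of them
\[
\max\{d_1,d_2\}\le\tfrac12(d_1+d_2)+\textstyle\sum|e_i|+2(h\log k)^{1/2},
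\]
where the sum is over the stretch. By \eqref{track}, the failures lower the capacity by at most $k/2+o(k)$ in total. So the capacity is still at least $\eta k$ before the next failure, which completes the induction.

(b) \emph{The size of $\Sigma$.} By \eqref{azuma}, \eqref{track} and the bound on $P(\mathcal G^c)$,
\begin{equation}\label{emom}
\|e_i\|_8\le Ci^{-1/2},\qquad i>j_0 .
\end{equation}
Hence $\|\Sigma\|_4=O(\log k)$ and $\|B\|_2=O(k^{1/2})$.

On $\mathcal G$ we have $\Sigma=O(\log^2k)$. For $\psi'$ between $\psi$ and $\wh\psi_j$ it follows that
\[
J_j(\psi')\ge j/4-2\Sigma-j(\psi'-\psi)^2/8\ge j/4-O(\log^2k).
\]
So for $j\ge\log^3k$, \eqref{basic} gives $|\wh\psi_j-\psi|\le(4+o(1))|U_j|/j$ on $\mathcal G$. Since $EU_j^2\le j/4$, \eqref{track} yields $Ee_i^2\le(1+\alpha+o(1))/(4i)$, uniformly for $i\ge3\log^3k$. Using \eqref{emom} for the remaining $i>j_0$, we get
\[
E\Sigma\le\sum_{i\le j_0}Ee_i^2+\tfrac14(1+\alpha+o(1))\log k .
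\]
The first sum is always $O(\log k)$. If $\Psi$ is short, Step 2 gives $Ee_i^2\le Cj_0^{-1/2}$ for $\lceil\sqrt{j_0}\,\rceil<i\le j_0$, and the first sum is then $O(\sqrt{j_0})=o(\log k)$.

(c) \emph{The mean squared error.} Since $e_i$ is determined before the $i$-th failure,
\[
E(U^2e_i^2)\le E(U_{i-1}^2e_i^2)+(k/4)Ee_i^2 .
\]
Summing over $i$ and using \eqref{emom}, we find $E(U^2\Sigma)\le I^*E\Sigma+O(k)$. Lemma 5 now gives
\[
E(\wh\psi_k-\psi)^2\le\frac1{I^*}+\frac{E\Sigma+O(1)}{I^{*2}} .
\]
So the deficit is at most $E\Sigma+O(1)$, and part (b) completes the proof.\qed

\end{document}
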